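# Envelope Estimation When the Number of Responses Is Proportional to the Sample Size

Claude

*Autonomous unpublished manuscript*

**Abstract:** Cook, Li and Chiaromonte (2010) proved that, for a fixed number $r$ of responses, the envelope maximum likelihood estimator (MLE) is asymptotically normal and no more variable than the usual estimator. We let $r/n\to\gamma$. The errors are normal, with covariance eigenvalues bounded away from zero and infinity. The number of predictors is fixed, and the envelope is nondegenerate with fixed, known dimension. No sparsity is assumed. For $\gamma<1$ we find the limiting bias and squared error of the MLE of the coefficients, and the limit law of its components orthogonal to the envelope. The MLE can be worse than least squares. For every finite $\gamma$, and any fixed number of linear combinations of the responses, we construct a corrected estimator that is asymptotically normal about the truth and no more variable than the usual estimator. As its tuning degree grows, it attains the classical envelope variance when $\gamma=0$, and for every $\gamma$ it gains strictly wherever the classical theory does.

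*Key words and phrases:* Control variates, envelope models, Grassmann manifolds, proportional asymptotics, random matrices.

## 1. Introduction

Consider $n$ independent observations from the regression

$$Y=\alpha+\beta X+\varepsilon,\qquad \varepsilon\sim N_r(0,\Sigma),\tag{1.1}$$

with non-stochastic $X\in\mathbb R^p$. The envelope is the smallest reducing subspace of $\Sigma$ containing $\operatorname{span}(\beta)$. If $\Gamma\in\mathbb R^{r\times u}$ is an orthonormal basis for it and $(\Gamma,\Gamma_0)$ is orthogonal, then

$$\beta=\Gamma\eta,\qquad \Sigma=\Gamma\Omega\Gamma^T+\Gamma_0\Omega_0\Gamma_0^T.\tag{1.2}$$

This model is due to Cook, Li and Chiaromonte (2010), henceforth CLC. For fixed $r$, their Theorem 5.1 says that the MLE of $(\beta,\Sigma)$ is asymptotically normal with covariance $V_0\le V$, where $V$ is the covariance under (1.1). The limit is the $V^{-1}$-orthogonal projection of a $N(0,V)$ vector onto the tangent space of (1.2). In this article we extend that result to regressions in which $r$ is comparable to $n$.

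### 1.1. Motivation

Envelopes are meant for regressions with many responses, so a theory with fixed $r$ omits a case of central interest. Su et al. (2016) and Guo, Balakrishnan and He (2023) studied high-dimensional envelope models under sparsity. Kwon and Zou (2023) let $p/n$ converge to a constant, with $r$ fixed and the envelope known. We know of no limit law for the envelope MLE when $r/n\to\gamma>0$. In that regime the sample covariance matrix is inconsistent, so the likelihood cannot simply be expanded around the true parameter.

We obtain two results. Theorem 5.1 describes the global MLE of $\beta$ for every $\gamma<1$ and every fixed $p$ and $u$. It needs no gap between the eigenvalues of $\Omega$ and $\Omega_0$, and no uniqueness assumption on the limiting optimization problem. It shows that the classical guarantee can fail when $\gamma>0$. Theorem 5.2 restores the guarantee with a corrected estimator, for both $\beta$ and $\Sigma$, even when $r>n$.

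### 1.2. Outline

Section 2 develops the algebra of the envelope criterion. Section 3 gives the asymptotic setting, and Section 4 constructs the corrected estimator. The main results are in Section 5 and are interpreted in Section 6. Section 7 concludes. Proofs not given in the text are in the Supplement that follows it.

### 1.3. Notation and definitions

A *pair* $(S,B)$ consists of a bounded self-adjoint operator $S$ on a real Hilbert space and an array $B=(b_1,\dots,b_p)$ of vectors in that space. Transposes denote adjoints. For a continuous $p\times k$ matrix function $f$, the array $f\{S,B\}$ has columns $\sum_jf_{jl}(S)b_j$. In particular, $f\{S,B\}=\sum_iS^iBf_i$ when $f(s)=\sum_is^if_i$.

The *spectral measure* of the pair is the $p\times p$ matrix measure $\mu$ with $f\{S,B\}^Tg\{S,B\}=\int f^Td\mu\,g$. Conversely, $\mu$ defines a pair on the space $L^2(\mu)$ of $\mathbb R^p$-valued functions: $S$ is multiplication by $s$, and $B$ is the constant function $I_p$.

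The projection onto $\operatorname{span}(G)$ is $P_G$, and $Q_G=I-P_G$. Divided differences are written $F[\lambda_0,\dots,\lambda_k]$. The symbol $\oint$ means $-(2\pi i)^{-1}$ times a counterclockwise integral, so that $f(s)=\oint f(z)(s-z)^{-1}dz$.

## 2. The Envelope Criterion

In this section all spectra lie in a fixed compact interval of $(0,\infty)$. For a pair $(S,B)$ put $M=S+BB^T$ and

$$\ell(G)=\log\det(G^TSG)+\log\det(G^TM^{-1}G)-2\log\det(G^TG).\tag{2.1}$$

This depends only on $\operatorname{span}(G)$. Let $\ell_k$ be its infimum over $k$-dimensional subspaces, with $\ell_0=0$. For orthonormal $G$ define

$$A=G^TSG,\quad C=G^TM^{-1}G,\quad K=B^TM^{-1}GC^{-1},\quad \Lambda(s)=s^2A^{-1}-2sI+C^{-1}.$$

Our starting point is that a minimizer is a rational function of $S$ applied to $B$, and that the gain from its last dimension keeps the poles away from the real line.

**Lemma 2.1.** *Let an orthonormal $G$ attain $\ell_k$, and suppose $\Delta=\ell_{k-1}-\ell_k>0$. Then $\Lambda(s)\ge s\Delta I$ for all $s>0$, and $G=(K\Lambda^{-1})\{S,B\}$.*

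Clearly $\Lambda(s)>0$ for $s\le0$ as well. We call $f=K\Lambda^{-1}G^TB$ the *filter* of the minimizer. It does not depend on the basis, and $P_GB=f\{S,B\}$. Distances between filters are measured in the supremum norm on $\mathbb R$. Let $\mathcal F(\mu)$ be the set of filters of the $u$-dimensional minimizers in $L^2(\mu)$.

**Proposition 2.1.** *Suppose $\dim L^2(\mu)\ge u$.*

1. *In $L^2(\mu)$ the infima are attained, $\ell_0>\ell_1>\dots>\ell_u$, and $\mathcal F(\mu)$ is compact.*
2. *Take any sequence of pairs whose infima are attained and whose spectral measures converge weakly to $\mu$. Their infima converge to $\ell_1,\dots,\ell_u$. The distance from the filters of their $u$-dimensional minimizers to $\mathcal F(\mu)$ tends to zero.*

The gradient of $\ell(G)$ with respect to $B$ is $-2\Psi_GB$, where $\Psi_G=M^{-1}G(G^TM^{-1}G)^{-1}G^TM^{-1}$. This gradient distinguishes tied minimizers.

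**Proposition 2.2.** *Suppose $\mu\ge\mu_0I_p$ for a positive scalar measure $\mu_0$ with infinite support. If $G_1,G_2$ attain $\ell_u$ in $L^2(\mu)$ and $\Psi_{G_1}B=\Psi_{G_2}B$, then $\operatorname{span}(G_1)=\operatorname{span}(G_2)$.*

## 3. Envelope Models with Many Responses

### 3.1. Conditions

Put $N=n-p-1$, and center and scale the predictors so that $\sum_iX_iX_i^T=NI_p$. From now on $B$ is the least squares estimator of $\beta$, and $S$ is the residual covariance matrix with divisor $N$. They are independent, $NS$ is Wishart$(N,\Sigma)$, and $\operatorname{vec}B\sim N(\operatorname{vec}\beta,I_p\otimes\Sigma/N)$.

When $r\le N$, (2.1) differs by a constant from criterion (4.10) of CLC; see Ni (2010). Hence the MLE is $\hat\beta=P_{\hat G}B$, where $\hat G$ attains $\ell_u$.

The parameters may depend on $n$. We assume the following.

- **(C1)** $p$ and $u\ge1$ are fixed, $u$ is known, and $r/n\to\gamma\in[0,\infty)$.
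- **(C2)** The eigenvalues of $\Sigma$ lie in a fixed interval $[\lambda_-,\lambda_+]\subset(0,\infty)$, and their empirical distribution converges to $H$.
- **(C3)** $(\Omega,\eta)$ converges, and in the limit $(\eta,\Omega\eta,\dots,\Omega^{u-1}\eta)$ has rank $u$.

The rank condition says that the envelope still has dimension $u$ in the limit. The setting of CLC is thus a special case.

In limiting expressions, $\Omega$ and $\eta$ denote their limits. We take $\Omega=\operatorname{diag}(\omega_1,\dots,\omega_u)$ and write $\eta_i^T$ for the rows of $\eta$. The eigenvalues and orthonormal eigenvectors of $\Sigma$ in $\operatorname{span}(\Gamma_0)$ are $\lambda_j$ and $v_j$, $j\le r-u$.

### 3.2. Limiting quantities

For $\gamma>0$ the eigenvalue distribution of $S$ converges to a law $\nu$. Set

$$q(z)=1-\gamma\int\frac{s}{s-z}\,d\nu(s),\qquad w(z)=z/q(z),$$

with $q\equiv1$ if $\gamma=0$. Silverstein (1995) showed that $\int(s-z)^{-1}d\nu(s)=\int(q\lambda-z)^{-1}dH(\lambda)$. It follows that

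$$q=1-\gamma\int\frac{\lambda}{\lambda-w}\,dH(\lambda).\tag{3.1}$$

The law $\nu$ has a density on $(0,\infty)$ (Silverstein and Choi (1995)).

Let $\gamma<1$. The function $(q(z)\lambda-z)^{-1}$ preserves the upper half-plane and behaves as $-1/z$ at infinity. It is therefore the Stieltjes transform of a probability measure $\nu_\lambda$. Such measures describe the overlap of sample and population eigenvectors (Ledoit and Péché (2011)). Define

$$\mu=\sum_{i=1}^u\eta_i\eta_i^T\nu_{\omega_i}+\gamma\Big(\int\lambda\,\nu_\lambda\,dH(\lambda)\Big)I_p,\qquad f^\circ(\lambda)=\int f\,d\nu_\lambda.\tag{3.2}$$

If $\gamma>0$ then $\mu\ge\gamma\lambda_-\nu I_p$, so both propositions apply. If $\gamma=0$ then $\nu_\lambda=\delta_\lambda$, and (C3) identifies the pair on $L^2(\mu)$ with $(\Omega,\eta)$ on $\mathbb R^u$.

For any $\gamma$, our variances involve the functional

$$\begin{aligned}\mathcal V_\gamma(F;\lambda)=\lambda\sum_{k\ge0}\gamma^k\int(t_1\cdots t_k)^2\Big\{&F[\lambda,t]^TF[\lambda,t]\\&+\sum_i\omega_iF[\omega_i,\lambda,t]^T\eta_i\eta_i^TF[\omega_i,\lambda,t]\Big\}\,dH^{\otimes k}(t),\end{aligned}\tag{3.3}$$

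where $t=(t_1,\dots,t_k)$. Supplement B shows that the series converges for the functions $F$ used below.

## 4. Estimation

### 4.1. Preliminary results

Let $L$ be a deterministic $r\times m$ matrix, with $m$ fixed. Put

$$J=(L,\beta),\qquad \hat J=(L,B),\qquad E=\operatorname{diag}(0_m,I_p),\qquad T_k=J^T\Sigma^kJ.$$

Superscripts $11$, $12$ and $22$ indicate blocks. The next condition holds along a subsequence whenever $L$ is bounded.

- **(C4)** $T_k$ converges for every $k\ge0$.

Let $R(z)=(S-z)^{-1}$. We use two contours $\mathcal C$. One is the circle $|z|=b$. The other, for $\gamma<1$, is the boundary of the rectangle $[\epsilon,b]\times[-\delta,\delta]$. Here $b$ is large, $\epsilon$ is small, and $0<\delta\le\epsilon$.

**Lemma 4.1.** *Under (C1)–(C4) there are deterministic analytic functions $q_n\to q$ such that, with $w_n=z/q_n$,*

$$Z_n(z)=\sqrt N\big[q_n\hat J^TR(z)\hat J-J^T(\Sigma-w_n)^{-1}J-N^{-1}\operatorname{tr}\{\Sigma(\Sigma-w_n)^{-1}\}E\big]$$

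*converges weakly, in the uniform norm on $\mathcal C$, to a centered Gaussian process $Z$ with $Z(\bar z)=\overline{Z(z)}$. For real symmetric $U_1,U_2$,*

$$\mathbb E[\operatorname{tr}U_1Z(z_1)\operatorname{tr}U_2Z(z_2)]=\frac{2\operatorname{tr}\{U_1(E+D)U_2(E+D)\}}{1-\rho}-2\operatorname{tr}(U_1EU_2E),\tag{4.1}$$

*where $w_l=w(z_l)$,*

$$D=\lim J^T\Sigma(\Sigma-w_1)^{-1}(\Sigma-w_2)^{-1}J,\qquad \rho=\gamma\int\frac{\lambda^2\,dH(\lambda)}{(\lambda-w_1)(\lambda-w_2)}.$$

For deterministic vectors, results of this kind are due to Bai, Miao and Pan (2007) and Yang (2020). We give a proof that covers our conditions, using the integration-by-parts method of Lytova and Pastur (2009).

### 4.2. A corrected estimator

The model implies that $L^TQ_\Gamma\Sigma^k\beta=0$ for all $k$. We estimate these zeros with negligible bias and use the estimates as control variates. The target and its usual estimator are

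$$h=\big(\operatorname{vec}(L^T\beta),\operatorname{vech}(L^T\Sigma L)\big),\qquad \hat h_{\rm fm}=\big(\operatorname{vec}(L^TB),\operatorname{vech}(L^TSL)\big).$$

Define polynomials $W_k$ in $S$ by the formal power series identity

$$\sum_{k\ge0}W_kx^k=\sum_{j\ge0}S^jy^j,\qquad x=y+\sum_{j\ge1}N^{-1}\operatorname{tr}(S^j)\,y^{j+1}.$$

Thus $W_0=I$, $W_1=S$ and $W_2=S^2-N^{-1}\operatorname{tr}(S)S$. Put

$$\hat\tau_k=N^{-1}\operatorname{tr}W_k,\qquad \tau_k=N^{-1}\operatorname{tr}\Sigma^k,\qquad \hat T_k=\hat J^TW_k\hat J-\hat\tau_{k+1}E.$$

Related moment estimators appear in Kong and Valiant (2018) and Hong, Li and Pan (2026).

**Lemma 4.2.** *Under (C1)–(C4), $\hat\tau_k-\tau_k=O_P(1/N)$, and the matrices $\sqrt N(\hat T_k-T_k)$ have jointly normal, centered limits. The limiting covariance of $\sqrt N\operatorname{tr}U_1\hat T_j$ and $\sqrt N\operatorname{tr}U_2\hat T_k$ is the coefficient of $x_1^{j+1}x_2^{k+1}$ in (4.1), with*

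$$D=\sum_{i,l\ge1}(\lim T_{i+l-1})x_1^ix_2^l,\qquad \rho=\sum_{i,l\ge1}(\lim\tau_{i+l})x_1^ix_2^l.$$

Each coefficient is a polynomial in finitely many moments, so substitution estimates it consistently. Given a degree $d\ge1$, the estimator is computed as follows.

a. For $0\le k\le d$ form
$$\hat c_k=\hat T_k^{12}-(\hat T_0^{12},\dots,\hat T_{u-1}^{12})\,\big[(\hat T^{22}_{i+j})_{0\le i,j<u}\big]^-\,(\hat T_k^{22},\dots,\hat T_{k+u-1}^{22})^T,$$
where $[\cdot]^-$ inverts the $u$ largest eigenvalues and sets the others to zero. Stack all entries in a vector $\hat c$.

b. Using Lemma 4.2 and the delta method, compute the plug-in estimate $\hat\Xi$ of the asymptotic covariance of $\sqrt N(\hat h_{\rm fm},\hat c)$.

c. Put $\hat\Theta=\hat\Xi_{12}(\hat\Xi_{22}+I/d)^{-1}$, and return
$$\tilde h=\hat h_{\rm fm}-\hat\Theta\hat c,\qquad \hat V=(I,-\hat\Theta)\,\hat\Xi\,(I,-\hat\Theta)^T.$$

Neither Grassmann optimization nor inversion of $S$ is needed. Step a rests on the fact that $\mathcal K=(\beta,\Sigma\beta,\dots,\Sigma^{u-1}\beta)$ spans the envelope, as in Cook, Li and Chiaromonte (2007).

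## 5. Asymptotic Distributions

### 5.1. The maximum likelihood estimator

**Theorem 5.1.** *Assume (C1)–(C3) with $\gamma<1$, and let $\hat G$ be any measurable global minimizer of (2.1) in dimension $u$. With probability tending to one it has a filter $\hat f$, and the following hold.*

1. *The distance from $\hat f$ to $\mathcal F(\mu)$ tends to zero in probability, where $\mu$ is given by (3.2).*
2. *$\Gamma^T\hat\beta=\hat f^\circ\{\Omega,\eta\}+o_P(1)$, and*
$$\|\hat\beta-\beta\|_F^2=\operatorname{tr}\int\hat f^Td\mu\,\hat f-2\operatorname{tr}\big(\eta^T\hat f^\circ\{\Omega,\eta\}\big)+\|\eta\|_F^2+o_P(1).$$
3. *Let $L$ be bounded with $\Gamma^TL=0$, and put*
$$\mathsf V_n(f)=\sum_j\mathcal V_\gamma(f^\circ;\lambda_j)\otimes L^Tv_jv_j^TL.$$
*Let $\zeta$ be standard normal and independent of the data. The bounded Lipschitz distance between the laws of*
$$\big(\hat f,\ \sqrt n\operatorname{vec}\{L^T(\hat\beta-\beta)\}\big)\quad\text{and}\quad\big(\hat f,\ \mathsf V_n(\hat f)^{1/2}\zeta\big)$$
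*tends to zero.*

If $\mathcal F(\mu)$ has one element, the limits in part 2 are constants and part 3 is a central limit theorem. If minimizers are tied, part 3 gives a normal mixture.

**Corollary 5.1.** *Assume (C1)–(C3) with $\gamma=0$. Then $\mathcal F(\mu)=\{f_0\}$, where*

$$f_0(s)=\eta^T\Lambda_0(s)^{-1}\eta,\qquad \Lambda_0(s)=(\Omega-s)\Omega^{-1}(\Omega-s)+\eta\eta^T>0.$$

*Moreover, $\mathcal V_0(f_0;\lambda)=\lambda f_0(\lambda)$ and $\Gamma^T(\hat\beta-B)=O_P(r/n)$. The normal approximation of CLC therefore holds for $L^T\hat\beta$, with $L$ bounded, if either $\Gamma^TL=0$ or $r^2/n\to0$.*

### 5.2. The corrected estimator

Evaluate the full-model and envelope covariance formulas of CLC for $h$ at the $n$th parameter value. Under (C1)–(C4) both converge, and we now write $V$ and $V_0$ for their limits.

**Theorem 5.2.** *Assume (C1)–(C4), with any $\gamma\in[0,\infty)$.*

1. *For each fixed $d$,*
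$$\sqrt n(\tilde h-h)\xrightarrow{\mathcal D}N(0,V_\gamma^{(d)}),\qquad \hat V\xrightarrow{P}V_\gamma^{(d)},\qquad V_0\le V_\gamma^{(d)}\le V.$$
2. *As $d\to\infty$, $V_\gamma^{(d)}$ converges to a matrix $V_\gamma$, which is the classical $V_0$ when $\gamma=0$. For every $\gamma$, the matrices $V-V_\gamma$ and $V-V_0$ have the same null space.*
3. *If $L=a$ is a vector orthogonal to the envelope and $x\in\mathbb R^p$, the variance that $V_\gamma$ assigns to $a^T\beta x$ is*
$$\inf_\varphi\ \lim_n\sum_j(a^Tv_j)^2\,\mathcal V_\gamma(\varphi;\lambda_j).$$
*The infimum is over $\mathbb R^p$-valued polynomials with $\varphi\{\Omega,\eta\}=\eta x$.*
4. *There are degrees $d_n\to\infty$, depending only on $(p,u,m)$, for which $\sqrt n(\tilde h-h)$ is tight and every limit law is $N(0,V_*)$ with $V_0\le V_*\le V_\gamma$. In particular, the limit is $N(0,V_0)$ whenever $r/n\to0$.*

For fixed $r$ and $L=I_r$, part 4 gives the limit law in Theorem 5.1 of CLC. By part 2, every strict gain promised by that theorem persists, possibly reduced, at every finite $\gamma$.

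## 6. Interpretations

Take the one-dimensional case of the example in (6.6) of CLC: $p=u=1$, $\Omega=\sigma^2$, $\Omega_0=\sigma_0^2I$, and $\|\beta\|>0$ fixed.

**Proposition 6.1.**

1. *For a unit vector $a\perp\beta$, the variance that $V_\gamma$ assigns to $a^T\beta$ is $\sigma_0^2v$, where $v$ is the unique positive solution of*
$$\frac1v=1+\frac{(\sigma_0^2-\sigma^2)^2}{\sigma^2\|\beta\|^2+\gamma\sigma_0^4v}.\tag{6.1}$$
2. *Suppose $0<\gamma<1$, $\|\beta\|^2>\gamma\sigma^2$, and $\sigma_0$ is sufficiently close to $\sigma$. For some $c>0$, with probability tending to one,*
$$\|\hat\beta-\beta\|^2\ge\|B-\beta\|^2+c,\qquad |\Gamma^T(\hat\beta-\beta)|\ge c.$$

*Proof.* Put $e=\sigma_0^2-\sigma^2$, $\tau=\sigma^2\|\beta\|^2$ and $\kappa=\gamma\sigma_0^4$. The admissible polynomials are $\varphi(s)=1+(s-\sigma^2)\sum_k\phi_k(s-\sigma_0^2)^k$. With $\phi_{-1}=1$, (3.3) becomes

$$\sigma_0^2\sum_{k\ge0}\kappa^k\{(\phi_{k-1}+e\phi_k)^2+\tau\phi_k^2\}.$$

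Let $y_j$ be the minimum of the sum subject to $\phi_k=0$ for $k\ge j$. Then $y_0=1$ and

$$y_{j+1}=\min_x\{(1+ex)^2+(\tau+\kappa y_j)x^2\}=\frac{\tau+\kappa y_j}{e^2+\tau+\kappa y_j}.$$

This sequence is nonincreasing, and its limit is the unique positive root of $\kappa v^2+(e^2+\tau-\kappa)v-\tau=0$. That equation is (6.1).

For part 2, first let $\sigma_0=\sigma$, so that $\mu=(\|\beta\|^2+\gamma\sigma^2)\nu$. Each $f\in\mathcal F(\mu)$ is an orthogonal projection of the constant function $1$. Hence $\vartheta=\int f\,d\nu=\int f^2d\nu$. Since $f$ is rational and vanishes at infinity, $1-\vartheta=\int(1-f)^2d\nu>0$. Compactness makes this bound uniform over $\mathcal F(\mu)$.

At this $f$, the expressions in Theorem 5.1(2) equal $\vartheta\eta$ and

$$\gamma\sigma^2+(1-\vartheta)(\|\beta\|^2-\gamma\sigma^2),$$

whereas $\|B-\beta\|^2\to\gamma\sigma^2$. This proves the claim at $\sigma_0=\sigma$. The measures in (3.2) are weakly continuous in $\sigma_0$, so Proposition 2.1(2) extends it to nearby values. ∎

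At $\gamma=0$, (6.1) is the efficiency ratio of CLC. For example, let $\sigma^2=\|\beta\|^2=1$ and $\sigma_0^2=4$. Then $v=1/10$ when $\gamma=0$, and $v=1/2$ when $\gamma=1$. The variance can be halved with as many responses as observations.

## 7. Conclusions

When $r$ is proportional to $n$, the envelope structure still reduces variance, although maximum likelihood may fail to deliver the reduction. The corrected estimator delivers it, with consistent standard errors.

Our results require normal errors and a known, fixed $u$. For $\gamma>0$ we describe the component of the MLE inside the envelope only to first order, and we do not claim that $V_\gamma$ is the smallest attainable covariance.

## Supplement: Proofs

### A. Results of Section 2

We use the identity

$$M^{-1}=S^{-1}-S^{-1}B(I+B^TS^{-1}B)^{-1}B^TS^{-1}.\tag{A.1}$$

For $G=g\{S,B\}$ of full rank, it shows that $\ell(G)$, $A$, $C$, $K$, $G^TB$ and $\varphi\{S,B\}^T\Psi_GB$ are smooth functions of finitely many integrals against the spectral measure.

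**Proof of Lemma 2.1.** Let $(v,O)$ be a $k\times k$ orthogonal matrix. We have $\det(O^TAO)=\det(A)\,v^TA^{-1}v$, and likewise for $C$. Therefore

$$\ell_{k-1}\le\ell(GO)=\ell_k+\log\{(v^TA^{-1}v)(v^TC^{-1}v)\}.$$

The arithmetic–geometric mean inequality gives $v^T\Lambda(s)v\ge2s(e^{\Delta/2}-1)\ge s\Delta$.

Stationarity of $G$ means

$$SGA^{-1}+M^{-1}GC^{-1}=2G.\tag{A.2}$$

Multiply by $S$ and use $SM^{-1}=I-BB^TM^{-1}$. This gives $S^2GA^{-1}-2SG+GC^{-1}=BK$, that is, $\Lambda\{S,G\}=BK$. Now apply $\Lambda^{-1}$ by functional calculus. ∎

**Proof of Proposition 2.1.** We first show that any proper finite-dimensional subspace of $L^2(\mu)$ is strictly improved by adding a vector. Building envelopes one direction at a time is an idea of Cook and Zhang (2016).

Let $G$ be an orthonormal basis, possibly empty. On its orthogonal complement define

$$S_0=Q_G(S-SGA^{-1}G^TS)Q_G,\qquad M_0=Q_GMQ_G.$$

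For a unit vector $x\perp G$, Schur complements give

$$\ell(G,x)-\ell(G)=\log\{(x^TS_0x)(x^TM_0^{-1}x)\}.$$

The operator $M_0-S_0=Q_G(BB^T+SGA^{-1}G^TS)Q_G$ is nonnegative. If it were zero, $\operatorname{span}(G)$ would be $S$-invariant and contain the constants. It would then contain all polynomials, which are dense. Hence $S_0^{-1}-M_0^{-1}\ge yy^T$ for some $y\ne0$.

Divide an interval containing the spectrum of $S_0$ into $j$ equal parts. One spectral projection of $y$ has squared norm at least $\|y\|^2/j$. Let $x$ be its normalization. By Kantorovich's inequality,

$$(x^TS_0x)(x^TM_0^{-1}x)\le1+O(j^{-2})-(x^TS_0x)\|y\|^2/j<1$$

for large $j$. This is the required improvement.

Now take pairs as in part 2, with infima $\ell_k^{(n)}$. Such pairs exist, since $\mu$ is a limit of finitely supported measures. Suppose inductively that $\ell_{k-1}$ is attained and $\ell_{k-1}^{(n)}\to\ell_{k-1}$, where $k\le u$. The first step gives $\ell_k<\ell_{k-1}$. Polynomial trial functions and (A.1) give $\limsup\ell_k^{(n)}\le\ell_k$. So Lemma 2.1 applies for large $n$, with $\Delta$ bounded away from zero.

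For any choice of minimizers, the matrices $A_n^{\pm1},C_n^{\pm1},K_n$ are bounded. Along any subsequence on which they converge, $K_n\Lambda_n^{-1}$ converges uniformly on $\mathbb R$ to some $g$. By (A.1), $g$ is orthonormal in $L^2(\mu)$, its matrices $A,C,K,G^TB$ are the corresponding limits, and $\ell(g)=\lim\ell_k^{(n)}\le\ell_k$.

Thus $g$ is a minimizer, and the infima and filters converge along the subsequence. This completes the induction and proves part 2. Applying the same subsequence argument to the constant sequence of pairs on $L^2(\mu)$ proves compactness. ∎

**Proof of Proposition 2.2.** Rational functions without real poles embed injectively in $L^2(\mu)$, and none of them is an eigenvector of $S$. Consequently:

(∗) *A finite-rank operator that commutes with $S$, and whose range consists of such functions, is zero.*

For an orthonormal minimizer put $P=GG^T$, $\Phi=GA^{-1}G^T$ and $Y=S\Phi+\Phi S-2P$. By Lemma 2.1 and (A.2), the ranges of $\Phi$ and $\Psi=\Psi_G$ consist of such rational functions. Equation (A.2) also gives $\Phi S+M\Psi=2P$. Together with $\Phi SP=P$, this yields

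$$Y=S(\Phi-\Psi)-BB^T\Psi,\qquad S\Phi=(I+Y)P,\qquad YP+PY=Y.$$

Let $X=(\Phi_1-\Psi_1)-(\Phi_2-\Psi_2)$. By hypothesis $SX=Y_1-Y_2$, which is symmetric. So $X$ commutes with $S$, and (∗) gives $X=0$. Thus $Y_1=Y_2=Y$.

Put $D=\Phi_1-\Phi_2$ and $\Theta=P_1-P_2$. Then $SD=(I+Y)\Theta$ and $Y\Theta=-\Theta Y$. Hence

$$S(DSD)=(I+Y)\Theta(I+Y)\Theta=(I-Y^2)\Theta^2$$

is symmetric. So $DSD$ commutes with $S$, and it vanishes by (∗). Since $S>0$, we get $D=0$. The range of $\Phi_l$ is $\operatorname{span}(G_l)$, which finishes the proof. ∎

### B. Results of Section 4

**Proof of Lemma 4.1.**

*Truncation.* Write $S=N^{-1}\sum_{i\le N}e_ie_i^T$, with independent $e_i\sim N(0,\Sigma)$. Let

$$\mathcal I=[\lambda_-(1-\sqrt\gamma)_+^2/2,\ 2\lambda_+(1+\sqrt\gamma)^2].$$

The singular values of an $N\times r$ standard normal matrix lie in $[\sqrt N-\sqrt r-t,\sqrt N+\sqrt r+t]$ with probability at least $1-2e^{-t^2/2}$ (Davidson and Szarek (2001)). So there is a Lipschitz function $\chi\in[0,1]$ of the extreme eigenvalues of $S$ that vanishes unless they lie in $\mathcal I$, and equals one outside an event of exponentially small probability.

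Every expectation below includes the factor $\chi$. Terms involving $\nabla\chi$ are exponentially small and are absorbed in the error terms.

Put $\hat q=1-N^{-1}\operatorname{tr}(SR)$, and let $q_n$ be its $\chi$-weighted mean. Then $q_n\to q$ locally uniformly off $\mathcal I$. The gradient of $\operatorname{tr}(SR)$ in $(e_i)$ has squared norm $O(r/N)$. The Gaussian Poincaré inequality therefore gives

$$\mathbb E|\hat q-q_n|^2=O(N^{-2}).\tag{B.1}$$

*The contours.* For large $|z|$, $q_n=1+O(1/|z|)$. For $\gamma<1$ and small $|z|$, $q_n=1-r/N+O(|z|)$. Also, $\operatorname{Im}q_n$ and $\operatorname{Im}z$ have opposite signs. On the horizontal sides of the rectangle, $|\operatorname{Im}q_n|$ is bounded below if $\gamma>0$, and $q_n\to1$ if $\gamma=0$. Thus $1/q_n$ and $\Pi=(q_n\Sigma-z)^{-1}$ are uniformly bounded near $\mathcal C$. These facts, with $q>0$ on the negative axis, also place the support of each $\nu_\lambda$, $\lambda\in[\lambda_-,\lambda_+]$, inside the rectangle.

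Equation (3.1) gives

$$z_1-z_2=(w_1-w_2)(1-\rho).\tag{B.2}$$

We claim that $\sup|\rho|<1$ on $\mathcal C\times\mathcal C$. On the circle, $\rho=O(b^{-2})$. For $\gamma<1$, the identity $1/w=(1-\gamma)/z-\gamma\int(s-z)^{-1}d\nu$ shows that $\operatorname{Im}w$ and $\operatorname{Im}z$ have the same sign. By (B.2), $\rho(z,\bar z)<1$ for nonreal $z$. At the two real points of the rectangle, $\rho$ is $\gamma+O(\epsilon)$ and $O(b^{-2})$. Compactness and the Cauchy–Schwarz inequality prove the claim.

*Deterministic vectors.* Let $a,y$ be bounded vectors and put $x=\Pi a$. Let $\partial_i$ differentiate with respect to $e_i$ in the direction $\Sigma x$. Direct differentiation gives

$$N^{-1}\sum_i\partial_i(e_i^TRy)=\hat q\,x^T\Sigma Ry-N^{-1}x^T\Sigma RSRy.$$

Also $x^TSRy-q_nx^T\Sigma Ry=-a^T(R-\Pi)y$. Gaussian integration by parts and (B.1) now give, for smooth $\psi$,

$$\mathbb E[\psi\,a^T(R-\Pi)y]=-N^{-1}\sum_i\mathbb E[(\partial_i\psi)\,e_i^TRy]+O(N^{-1}\|\psi\|_2).$$

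Let $Y_l=\sqrt Na_l^T(R_l-\Pi_l)y_l$, evaluated at $z_l$. When $\psi$ is a function of finitely many $Y_l$, the last display reads

$$\mathbb E[\psi Y_1]=\sum_l\mathbb E\Big[\frac{\partial\psi}{\partial Y_l}\,\Upsilon_{1l}\Big]+O(N^{-1/2}\|\psi\|_2),\tag{B.3}$$

where

$$\Upsilon_{12}=(a_1^T\Pi_1\Sigma R_2a_2)(y_1^TR_1SR_2y_2)+(a_1^T\Pi_1\Sigma R_2y_2)(y_1^TR_1SR_2a_2).$$

These coefficients are bounded. Taking $\psi=1$ and $\psi=\bar Y_1$ gives, uniformly near $\mathcal C$ and over bounded vectors,

$$\mathbb E\,a^T(R-\Pi)y=O(N^{-1}),\qquad \mathbb E|a^T(R-\Pi)y|^2=O(N^{-1}).\tag{B.4}$$

Since $R_1SR_2=(z_1R_1-z_2R_2)/(z_1-z_2)$, (B.4) lets us replace each resolvent in $\Upsilon_{12}$ by $\Pi$. Cauchy's formula covers $z_1=z_2$. With $\mathbb D=\Sigma(\Sigma-w_1)^{-1}(\Sigma-w_2)^{-1}$, (B.2) gives

$$q_n(z_1)q_n(z_2)\Upsilon_{12}=\frac{(a_1^T\mathbb Da_2)(y_1^T\mathbb Dy_2)+(a_1^T\mathbb Dy_2)(y_1^T\mathbb Da_2)}{1-\rho}+o_{L^2}(1).$$

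Let $Y$ be a real-valued linear combination of the $Y_l$ and their conjugates, with characteristic function $\phi_n$. Taking $\psi=e^{itY}$ in (B.3) gives $\phi_n'(t)=-t\sigma_n^2\phi_n(t)+o(1)$, locally uniformly in $t$. Here $\sigma_n^2$ is determined by the last display. This proves joint asymptotic normality.

*The random matrix $B$.* Split $Z_n$ into $\sqrt Nq_n\hat J^T(R-\Pi)\hat J$ and a remainder that depends only on $B$. We have $\hat J^T\mathbb D\hat J\to D+\rho E$ in probability. Conditionally on $B$, the first part is therefore asymptotically normal with the deterministic covariance

$$2\operatorname{tr}\{U_1(D+\rho E)U_2(D+\rho E)\}/(1-\rho).$$

In particular, it is asymptotically independent of the remainder.

The remainder is a linear form plus a centered quadratic form in $O(N)$ standard normal variables. The quadratic coefficient has operator norm $O(N^{-1/2})$, so diagonalization shows that the remainder is asymptotically normal. Its limiting covariance is $4\operatorname{tr}(U_1DU_2E)+2\rho\operatorname{tr}(U_1EU_2E)$. The two covariances sum to (4.1).

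Finally, $Z_n$ is analytic with bounded second moments near $\mathcal C$. Cauchy's estimates give tightness. ∎

**A variance formula.** Suppose $\Gamma^TL=0$. Then $E+D$ is block diagonal, so (4.1) shows that $Z^{12}$ and $Z^{22}$ are independent. It also shows that $\operatorname{vec}Z^{12}$ has covariance kernel $(I+D^{22})\otimes D^{11}/(1-\rho)$.

Let $\Phi$ be continuous on $\mathcal C$, with $\Phi(\bar z)=\overline{\Phi(z)}$, and put $F(\lambda)=\oint\Phi(z)(\lambda-w)^{-1}dz$. Then

$$F[t_0,\dots,t_k]=(-1)^k\oint\Phi(z)\prod_l(t_l-w)^{-1}dz.$$

Expand $(1-\rho)^{-1}$ as a uniformly convergent geometric series and integrate term by term. This proves that (3.3) converges, and that

$$\operatorname{Var}\Big(\operatorname{vec}\oint Z^{12}\Phi\,dz\Big)=\lim_n\sum_j\mathcal V_\gamma(F;\lambda_j)\otimes L^Tv_jv_j^TL.\tag{B.5}$$

On the rectangle, $\Phi=f/q$ gives $F=f^\circ$. On the circle, $\Phi=\varphi(w)w'$ gives $F=\varphi$ for any polynomial $\varphi$.

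**Proof of Lemma 4.2.** Use the circle, and put $\hat w=z/\hat q$. In the definition of $W_k$ take $y=1/z$, so that $x=1/\hat w$. Then

$$W_k=\oint\hat w^k\hat qR\,\hat w'\,dz,\qquad \Sigma^k=\oint w_n^kq_n\Pi\,w_n'\,dz.$$

By (B.1) and Cauchy's estimates,

$$W_k-\Sigma^k=\oint w_n^kq_n(R-\Pi)w_n'\,dz+O_P(1/N)$$

in operator norm. Summing (B.4) over a basis gives $\mathbb E\operatorname{tr}(R-\Pi)=O(1)$, and the Poincaré inequality bounds the variance of $\operatorname{tr}R$. Hence $\hat\tau_k-\tau_k=O_P(1/N)$. It follows that

$$\sqrt N(\hat T_k-T_k)=\oint w_n^kZ_nw_n'\,dz+o_P(1).$$

Apply Lemma 4.1 and expand (4.1) in $x_l=1/w_l$. ∎

### C. Theorem 5.1 and Corollary 5.1

We need to know that near-minimizers have nearly the same gradient. The next lemma is a quantitative version of arguments for the uniqueness of random minimizers; see Kim and Pollard (1990) and Cox (2020).

**Lemma C.1.** *Assume (C1)–(C3) with $\gamma<1$. Fix a $p\times p$ polynomial $\varphi$ and a positive sequence $\epsilon_n=o(N^{-1/2})$. Let $\varpi(S,B)$ be the diameter of the set of values of $\operatorname{tr}(\varphi\{S,B\}^T\Psi_GB)$ over $u$-dimensional $G$ with $\ell(G)\le\ell_u+\epsilon_n$. Then $\varpi(S,B)\to0$ in probability.*

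*Proof.* Put $B_t=e^{t\varphi}\{S,B\}$, and let $\ell^*(t)$ be the minimum of (2.1) for $(S,B_t)$. Work on the event that the spectrum of $S$ lies in $\mathcal I$ and $\|B\|$ is below a large constant. There the first two $t$-derivatives of $\ell(G)$ are bounded, uniformly in $G$ and $|t|\le1$. The first derivative is $-2$ times the trace in the statement, evaluated at $B_t$.

Use one near-minimizer for $B_t$ as a trial point at $t+s$, and another at $t-s$. This gives

$$2s\,\varpi(S,B_t)\le2\ell^*(t)-\ell^*(t+s)-\ell^*(t-s)+2\epsilon_n+O(s^2).$$

Since $\ell^*$ is Lipschitz, the integral of its second difference over $[0,T]$ is $O(s^2)$. Choose $\epsilon_n\ll s\ll T\ll N^{-1/2}$. Then

$$T^{-1}\int_0^T\varpi(S,B_t)\,dt=O(s/T+\epsilon_n/s+s)\to0.$$

Given $S$ with spectrum in $\mathcal I$, $B_t$ is the image of the Gaussian matrix $B$ under a linear map $I+O(t)$. The Kullback–Leibler divergence between their conditional laws is $O\{t^2(rp+N)\}$, which is $o(1)$ uniformly for $t\le T$. By Pinsker's inequality,

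$$\mathbb E\{\varpi(S,B)\wedge1\}\le T^{-1}\int_0^T\mathbb E\{\varpi(S,B_t)\wedge1\}\,dt+o(1)\to0.\qquad∎$$

**Proof of Theorem 5.1.**

*Parts 1 and 2.* By Lemma 4.1, $\hat\xi(z)=B^TR(z)B$ converges in probability to the Stieltjes transform $\xi$ of $\mu$, uniformly on $\mathcal C$. Integrating polynomials shows that the spectral measure $\hat\mu$ of $(S,B)$ converges weakly to $\mu$ in probability. Proposition 2.1, applied along almost surely convergent subsequences, proves part 1.

Let $\mathcal G$ be the compact family of functions $g=K\Lambda^{-1}$ for which

$$b_0^{-1}I\le A,C\le b_0I,\quad \|K\|\le b_0,\quad \Lambda(s)\ge sI/b_0\ \ (s>0),\quad \int g^Td\mu\,g\ge I/2.$$

For large $b_0$, Lemma 2.1 and Proposition 2.1 show that $\hat G=\hat g\{S,B\}$ with $\hat g\in\mathcal G$, with probability tending to one. Choose the rectangle so thin that all members of $\mathcal G$ are analytic and uniformly bounded on a neighborhood of it. Then

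$$\hat\beta=\oint R(z)B\hat f(z)\,dz.\tag{C.1}$$

Lemma 4.1 with $L=\Gamma$ gives $\Gamma^TRB\to(q\Omega-z)^{-1}\eta$ uniformly on $\mathcal C$. Since $\hat\beta^T\hat\beta=\int\hat f^Td\hat\mu\,\hat f$, part 2 follows.

*Part 3.* It suffices to work along subsequences satisfying (C4). By Skorokhod's theorem, followed by drawing the data from their conditional law given $Z_n$, we may assume that $Z_n\to Z$ almost surely. We construct a function $\tilde f$ of $Z^{22}$ alone such that $\hat f-\tilde f\to0$ in probability, on $\mathbb R$ and on $\mathcal C$.

If $\gamma=0$, then $L^2(\mu)$ has dimension $u$, and we take the only element of $\mathcal F(\mu)$.

Let $\gamma>0$. By (A.1), $\ell(g\{S,B\})=\mathcal L(g,\hat\xi)$, where $\mathcal L$ is a smooth function of finitely many contour integrals that are linear in $\hat\xi$. Near $\xi$, it is Lipschitz in its second argument, uniformly over $\mathcal G$. The function

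$$\tilde\xi=\hat\xi+\frac{Z^{22}-Z_n^{22}}{q_n\sqrt N}$$

depends only on $Z^{22}$, and $\tilde\xi-\hat\xi=o_P(N^{-1/2})$. From a countable dense subset of $\mathcal G$, choose the first $\tilde g$ that minimizes $\mathcal L(\cdot,\tilde\xi)$ to within $1/N$. Put

$$\tilde f=\tilde g\Big(\int\tilde g^Td\mu\,\tilde g\Big)^{-1}\int\tilde g^Td\mu.$$

Comparison with $\hat g$ gives $\ell(\tilde g\{S,B\})\le\ell(\hat G)+o_P(N^{-1/2})$. By Lemma C.1, the traces for $\tilde g$ and $\hat g$ differ by $o_P(1)$ for each $\varphi$ in a countable basis of the matrix polynomials.

Every subsequence has a further subsequence on which all these convergences, and $\hat\mu\to\mu$, hold almost surely. Along it, any limit point $(g_1,g_2)$ of $(\hat g,\tilde g)$ consists of two minimizers in $L^2(\mu)$. Their traces agree for all polynomials, so $\Psi_{g_1}B=\Psi_{g_2}B$. By Proposition 2.2 they have the same span. The corresponding limits of $\hat f$ and $\tilde f$ are both the projection of the constants onto that span. They agree in $L^2(\mu)$, and hence as rational functions. This proves that $\hat f-\tilde f\to0$.

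Now (C.1) gives

$$\sqrt NL^T\hat\beta=\oint Z^{12}\tilde f\,q^{-1}dz+o_P(1).$$

Since $Z^{12}$ is independent of $\tilde f$, the integral is conditionally normal given $\tilde f$. By (B.5), its covariance is $\mathsf V_n(\tilde f)+o(1)=\mathsf V_n(\hat f)+o_P(1)$. As $L^T\beta=0$, part 3 follows. ∎

**Proof of Corollary 5.1.** The minimizer is all of $\mathbb R^u$, so $A=\Omega$, $C^{-1}=\Omega+\eta\eta^T$ and $K=\eta^T$. This gives $f_0$, and Lemma 2.1 gives $\Lambda_0>0$.

Since $f_0\{\Omega,\eta\}=\eta$, the matrix $X=f_0[\lambda,\cdot]\{\Omega,\eta\}$ satisfies

$$(\Omega-\lambda)X=\eta-\eta f_0(\lambda)=(\Omega-\lambda)^2\Omega^{-1}\Lambda_0(\lambda)^{-1}\eta.$$

By continuity in $\lambda$, $X=(\Omega-\lambda)\Omega^{-1}\Lambda_0(\lambda)^{-1}\eta$. Thus

$$\mathcal V_0(f_0;\lambda)=\lambda\{f_0(\lambda)^Tf_0(\lambda)+X^T\Omega X\}=\lambda f_0(\lambda).$$

This is the second term of (5.7) in CLC, because the matrix inverted there has diagonal blocks $\Lambda_0(\lambda_j)/\lambda_j$ in the basis $(v_j)$.

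Summing the second moment bound for $Z_n^{12}$ over $L=v_j$ gives $\mathbb E\,\chi\|Q_\Gamma RB\|_F^2=O(r/N)$. Since $\hat G=\oint RB\hat g\,dz$,

$$\|Q_{\hat G}\Gamma\|_F=\|Q_\Gamma\hat G\|_F=O_P(\sqrt{r/N}).$$

The same rate holds for $B-\beta$, and hence for $Q_{\hat G}B$. Therefore $\Gamma^T(B-\hat\beta)=(Q_{\hat G}\Gamma)^TQ_{\hat G}B=O_P(r/N)$.

Finally, apply Lemma 4.1 to $(Q_\Gamma L,\Gamma)$. It shows that $\sqrt N(\Gamma^TB-\eta)$ is asymptotically independent of $\sqrt NL^TQ_\Gamma\hat\beta$. Its covariance $I_p\otimes\Omega$ supplies the first term of (5.7) in CLC. ∎

### D. Theorem 5.2

*Normality.* With $T_k$ in place of $\hat T_k$, step a gives

$$c_k(\beta,\Sigma)=L^T\{I-\mathcal K(\mathcal K^T\mathcal K)^-\mathcal K^T\}\Sigma^k\beta.\tag{D.1}$$

This vanishes on the envelope model near the true parameter. By (C3), the limit of $\mathcal K^T\mathcal K$ has exactly $u$ nonzero eigenvalues, so step a is smooth near the limiting moments. Lemma 4.2 and the delta method show that $\sqrt N(\hat h_{\rm fm}-h,\hat c)$ has a centered normal limit $(\dot h,c^*)$, and that $\hat\Xi$ is consistent. This proves the convergences in part 1.

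For a vector $x$, the coefficient $\hat\Theta^Tx$ converges to the minimizer of

$$\operatorname{Var}(x^T\dot h-\theta^Tc^*)+\|\theta\|^2/d.\tag{D.2}$$

Taking $\theta=0$ shows that $V_\gamma^{(d)}\le V$.

Let $V_\gamma$ be the residual covariance of $\dot h$ after projection on the closed span of the limiting control variates of all degrees. The minimum of (D.2) decreases to $x^TV_\gamma x$ as $d\to\infty$, and $x^TV_\gamma^{(d)}x$ lies between the two. Hence $V_\gamma^{(d)}\to V_\gamma$.

*The effect of $\gamma$.* For each $n$, let $(\dot\beta,\dot\Sigma)$ be centered normal with the classical full-model covariance. The differential of $J^T(\Sigma-w)^{-1}J$ in this direction has limiting covariance

$$2\operatorname{tr}(U_1DU_2D)+4\operatorname{tr}(U_1DU_2E),$$

which is (4.1) with $\rho=0$. The rest of (4.1) is

$$\sum_{l\ge1}\rho^l\cdot2\operatorname{tr}\{U_1(E+D)U_2(E+D)\}.\tag{D.3}$$

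Each factor is the covariance kernel of a random power series. Multiplying independent series shows that (D.3) is also a covariance kernel.

If $U_1=U_2$ is supported on the off-diagonal blocks, then (D.3) is $O(x_1^2x_2^2)$. If it is supported on block $11$, then (D.3) is $O(x_1^3x_2^3)$. So (D.3) contributes nothing to $\hat T_0^{12}=L^TB$ or $\hat T_1^{11}=L^TSL$. Consequently

$$(\dot h,c^*)\overset{\mathcal D}=(\dot h,\dot c+\mathcal N),\tag{D.4}$$

where $(\dot h,\dot c)$ is the limit of the differentials of $(h,c)$. The noise $\mathcal N$ is independent of $(\dot h,\dot c)$ and vanishes when $\gamma=0$.

*The noiseless problem.* For each $n$, split $(\dot\beta,\dot\Sigma)$ into its projection on the tangent space of the envelope model and an independent residual. The projection has the envelope covariance of CLC. Since (D.1) vanishes on the model, its differential depends only on the residual. With (D.4), this proves $V_\gamma^{(d)}\ge V_0$.

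We next show that combinations of $\dot c$ approximate the residual part of $\dot h$. The vectors

$$y_j=(\dot\beta^Tv_j,\ \Gamma^T\dot\Sigma v_j)$$

are independent, with covariances $\lambda_j\operatorname{diag}(I_p,\Omega)$. They are also independent of the remaining blocks of $(\dot\beta,\dot\Sigma)$. In the tangent space those blocks are free, while $y_j=(\eta^T\theta_j,(\Omega-\lambda_j)\theta_j)$ for some $\theta_j\in\mathbb R^u$.

The projection is therefore a separate generalized least squares fit for each $j$, with normal matrix $\Lambda_0(\lambda_j)/\lambda_j$. Each coordinate of its residual has the form $(\varphi(\lambda_j)^T,\psi(\lambda_j)^T)y_j$. Here $\varphi$ and $\psi$ are smooth on $[\lambda_-,\lambda_+]$, uniformly for large $n$, and

$$\eta\varphi(\lambda)+(\Omega-\lambda)\psi(\lambda)=0.$$

Reading this row by row gives $\varphi\{\Omega,\eta\}=0$ and $\psi(\lambda)=\varphi[\lambda,\cdot]\{\Omega,\eta\}$. Thus the residual part of the differential of $h$ is a linear combination of the entries of finitely many sums

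$$\sum_jL^Tv_j\,\big(\varphi(\lambda_j)^T,\ \varphi[\lambda_j,\cdot]\{\Omega,\eta\}^T\big)y_j.\tag{D.5}$$

The coefficients are constants or entries of $L^T\Gamma$. By (C3) and (C4), both $L^T\Gamma$ and the measure $\sum_jL^Tv_jv_j^TL\,\delta_{\lambda_j}$ converge. This also proves that the limit $V_0$ exists.

If $\varphi=\sum_ks^k\varphi_k$ is a polynomial with $\varphi\{\Omega,\eta\}=0$, then (D.5) is $L^TQ_\Gamma$ times the differential of $\varphi\{\Sigma,\beta\}$. By (D.1), this is the differential of $\sum_kc_k\varphi_k$.

A general $\varphi$ can be approximated by a polynomial in $C^1[\lambda_-,\lambda_+]$. By (C3), a small correction of degree below $u$ restores $\varphi\{\Omega,\eta\}=0$. The resulting $L^2$ error in (D.5) is at most a constant times the $C^1$ error. For a given accuracy, the degree and coefficients are bounded uniformly in $n$. So the residual covariance in the noiseless problem is exactly $V_0$.

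Now $x^T(V-V_\gamma)x=0$ if and only if $x^T\dot h$ is uncorrelated with every control variate. By (D.4), this condition is the same as in the noiseless problem. That proves part 2.

*Part 3.* Here $T_k^{12}=0$ for all $k$. To first order, $\hat c_k$ is therefore $\hat T_k^{12}$ minus a fixed combination of $\hat T_0^{12},\dots,\hat T_{u-1}^{12}$. The coefficients of that combination express $\Sigma^k\beta$ in terms of $\mathcal K$.

The linear combinations of the control variates are thus, to first order, exactly the sums $\sum_k\hat T_k^{12}\varphi_k$ with $\varphi\{\Omega,\eta\}=0$. Adding $\hat T_0^{12}x$ changes the constraint to $\varphi\{\Omega,\eta\}=\eta x$. Formula (B.5) gives the variance.

*Part 4.* Let $\mathcal P_d$ consist of the parameter values for which $r\le dn$, the spectrum of $\Sigma$ lies in $[1/d,d]$, $\|\eta\|\le d$, $\|L\|\le d$, and the $u$th singular value of $\mathcal K$ is at least $1/d$. Let $V_{[n]}^{(d)}$ be the covariance formula of part 1, evaluated at the true moments for sample size $n$.

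Every sequence in $\mathcal P_d$ has a subsequence satisfying (C1)–(C4). So, for fixed $d$, the bounded Lipschitz distance between the law of $\sqrt n(\tilde h-h)$ and $N(0,V_{[n]}^{(d)})$ tends to zero uniformly over $\mathcal P_d$. Let $d_n$ increase so slowly that this uniform error is eventually at most $1/d_n$. This choice depends only on $(p,u,m)$, and every sequence satisfying (C1)–(C4) eventually lies in $\mathcal P_{d_n}$.

The lower bound by the envelope covariance holds for each large $n$, so $\liminf x^TV_{[n]}^{(d_n)}x\ge x^TV_0x$. For any fixed $d$, monotonicity of the minimum in (D.2) bounds $\limsup x^TV_{[n]}^{(d_n)}x$ by the limiting minimum at degree $d$. Letting $d\to\infty$ gives the upper bound $x^TV_\gamma x$. ∎
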